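# Gradient Descent Finds Wide ReLU Networks with Sharp Derivative Estimation for Nonparametric Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study whether a two-layer ReLU network of width $m$, trained by early-stopped gradient descent (GD) on $n$ noisy function values, also learns the gradient of the regression function. For targets in the Hilbert space of the Neural Tangent Kernel (NTK) on $\mathbb R^d$, we show that the input gradient of the network has squared $L^2$ error $O(n^{-(d-1)/(2d+1)}+m^{-1/2})$ on any ball where the covariates have a density bounded below. The first term is the minimax rate. The second cannot be removed: for a generic target, it is a lower bound for every network within constant distance of the initialization. Hence, for $d\ge6$ and regular covariates, optimal derivative estimation begins at width $n^{(2d-2)/(2d+1)}$, although polynomially narrower networks already predict optimally. The usual linearization cannot explain these results, because its input gradient is inconsistent at every width. The missing part of the gradient is carried by the roughly $\sqrt m$ neurons whose activations change during training, and we derive the exact Gaussian fluctuation of their contribution.

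## I. Introduction

The Neural Tangent Kernel (NTK) [2] is the main source of generalization bounds for networks that are actually trained by gradient descent (GD). A wide network stays close to its linearization at initialization [3], [4], and the linearization behaves like a kernel method. With early stopping [5], this gives sharp rates for nonparametric regression [1], [6]–[8]. In particular, Yang and Li [1] prove that a two-layer ReLU network matches kernel regression whenever the covariates are bounded. Their proof writes the trained network as a function in the Reproducing Kernel Hilbert Space (RKHS) of the NTK plus an error that is small in $L^\infty$.

These results concern function values. Input gradients are needed for marginal effects, variable selection and saliency maps, and kernel estimators are known to estimate them optimally [10]–[12]. This suggests a question about the decomposition in [1]: *can it be differentiated?* There are reasons for doubt. The error contains $m$ kinks of strength about $m^{-1/2}$ each, so a bound on its size says little about its slope. Moreover, the linearization of a ReLU network is discontinuous in the input.

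We show that the network does estimate the gradient at the minimax rate, and that its linearization does not. We also determine the cost of finite width, which is $m^{-1/2}$ in squared error, in place of the Monte Carlo rate $m^{-1}$.

Section II gives the setup, and Section III summarizes the results and compares them with earlier work. Section IV specifies the training, Section V states the main results, and Section VI proves them.

**Notations.** We write $|\cdot|$ for the Euclidean or Frobenius norm, $\tilde x=(x,1)$ for $x\in\mathbb R^d$, and $\bar w$ for the first $d$ coordinates of $w\in\mathbb R^{d+1}$. Integrals over the sphere $\mathbb S^d$ use the uniform probability measure, and $H^s$ is the $L^2$ Sobolev space. The norms $\|\cdot\|_P$, $\|\cdot\|_n$ and $\|\cdot\|_\Omega$ are the $L^2$ norms under $P$, the empirical measure $P_n$, and Lebesgue measure on $\Omega$. The dimension $d\ge4$ is fixed. Constants $c,C>0$ may depend on all fixed parameters, including the failure probability $\delta$, but not on $n$ or $m$.

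## II. Problem Setup

### A. Two-Layer Neural Network

We observe $y_i=f^*(x_i)+\xi_i$ for $i\in[n]$. The $x_i$ are i.i.d. from $P$ on a compact set $\mathcal X\subset\mathbb R^d$ on which $|\tilde x|\le u_0$. The noise is i.i.d., independent of the covariates, centered, and sub-Gaussian with variance proxy $\sigma_0^2$. The network is that of [1],
$$
f_W(x)=\frac1{\sqrt m}\sum_{r=1}^m a_r\,\sigma(w_r\cdot\tilde x),\qquad \sigma(u)=\max\{u,0\}.
$$
The neurons form $m/2$ pairs. Pair $j$ has fixed output signs $+1,-1$ and weights $w_j^+,w_j^-$. Both weights start at $\omega_j$, where the $\omega_j$ are i.i.d. $\mathcal N(0,\kappa^2I_{d+1})$ and $\kappa$ is a constant. We denote the initial weights by $W^0=(w_r^0)$, so $f_{W^0}=0$. The linearization is
$$
f_W^{\rm lin}(x)=\frac1{\sqrt m}\sum_r a_r\mathbb 1\{w_r^0\cdot\tilde x\ge0\}\,(w_r-w_r^0)\cdot\tilde x .
$$
For both models, $\nabla$ is the input gradient returned by backpropagation:
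$$
\nabla f_W=\frac1{\sqrt m}\sum_r a_r\bar w_r\mathbb 1\{w_r\cdot\tilde x\ge0\},\qquad
\nabla f_W^{\rm lin}=\frac1{\sqrt m}\sum_r a_r(\bar w_r-\bar w_r^0)\mathbb 1\{w_r^0\cdot\tilde x\ge0\}. \tag{1}
$$
These agree with the classical gradients almost everywhere.

### B. Kernel and Kernel Regression for Derivative Estimation

The NTK is $K(x,x')=(\tilde x\cdot\tilde x')K_0(x,x')$, where $K_0(x,x')=(\pi-\angle(\tilde x,\tilde x'))/(2\pi)$. The ball $\mathcal H_K(\mu_0)$ of its RKHS consists of the functions
$$
f(x)=\int_{\mathbb S^d}(v(\theta)\cdot\tilde x)\,\mathbb 1\{\theta\cdot\tilde x\ge0\}\,d\theta,\qquad \|v\|_{L^2}\le\mu_0 . \tag{2}
$$

**The task of derivative estimation.** Fix an open ball $\Omega\subset\mathcal X$ on which $P$ dominates a positive multiple of Lebesgue measure. For $f^*\in\mathcal H_K(\mu_0)$, the loss of an estimator $\hat f$ is $\|\nabla\hat f-\nabla f^*\|_\Omega^2$. When $P$ has a bounded density and the noise is Gaussian, no estimator beats the classical rate $n^{-(d-1)/(2d+1)}$ uniformly over this ball (see [9] and Appendix A).

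**Targets reachable by the output layer.** Let $\mathcal R$ be the space of functions on $\Omega$ of the form $\int a(\theta)\sigma(\theta\cdot\tilde x)\,d\theta$ with $a\in L^2(\mathbb S^d)$. It contains the affine functions (take $a$ linear), and its elements are Lipschitz.

On the other hand, $\|K(\cdot,x)-K(\cdot,x')\|_{\mathcal H_K}^2\ge\angle(\tilde x,\tilde x')/\pi\ge c|x-x'|$. By the uniform boundedness principle, a Baire-generic $f^*\in\mathcal H_K$ is not Lipschitz on $\Omega$, and so it is not in $\mathcal R$.

## III. Summary of Main Results

Theorem V.1 bounds the gradient loss by $C(n^{-(d-1)/(2d+1)}+m^{-1/2})$ after $T\asymp n^{(d+1)/(2d+1)}$ steps. This is the order of the stopping time of [1] under the eigenvalue decay $j^{-(d+1)/d}$. The training uses no derivative data and no penalty. To our knowledge, this is the first optimal rate for the derivative of a finite ReLU network trained by GD. Table I compares it with the closest results.

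**Table I. Guarantees for function values and derivatives.**

| Work | Estimator | Quantity controlled | Width |
|---|---|---|---|
| [1] | ReLU network, GD | values | $m\gtrsim T^{12.5}$ |
| [7] | network with smooth activation, GD | values | $m\gtrsim T$, up to logarithms |
| [10]–[12] | kernel methods | values and derivatives | no network |
| [13], [14] | gradient-penalized network fits | values and gradient | training not analyzed |
| This paper | the network of [1], GD | values and gradient | matching $m^{-1/2}$ bounds for the gradient |

**The width needed for derivatives.** The two kinks of a trained pair lie about $m^{-1/2}$ apart. Between them the pair has slope of order $m^{-1/2}$, so it carries gradient energy of order $m^{-3/2}$. We prove that these energies cannot cancel, which gives the total $m^{-1/2}$. For $d\ge6$, this produces a polynomial range of widths in which the network predicts optimally but its gradient is suboptimal (Corollary V.2).

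**The failure of the linearization.** NTK analyses treat neurons that change their activation as an error term. At a given input only $O(\sqrt m)$ neurons do so, and their effect on the value vanishes. Their effect on the gradient is of order one, and it is exactly what the linearization lacks (Theorem V.3).

**More discussion of the literature.** Noisy input gradients are familiar in practice and motivate SmoothGrad [16]. The shattered gradients of [15] are caused by depth and are present at initialization. The noise identified here is created by training a shallow network. The statistical analysis in [14] leaves open how to account for the optimization over the weights.

## IV. Training by Gradient Descent

Only $W$ is trained. As in [1], the loss is $\frac12\|f_W-y\|_n^2$, and the learning rate $\eta\in(0,2/u_0^2)$ is constant. Writing $f_t=f_{W(t)}$ and $f_t^{\rm lin}=f^{\rm lin}_{W(t)}$, we have $W(0)=W^0$ and
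$$
w_r(t+1)=w_r(t)+\frac{\eta\,a_r}{n\sqrt m}\sum_{i=1}^n(y_i-f_t(x_i))\,\mathbb 1\{w_r(t)\cdot\tilde x_i\ge0\}\,\tilde x_i . \tag{3}
$$
The corresponding kernel iterate is $\hat f_t=\sum_i\alpha_i(t)K(\cdot,x_i)$, where $\alpha(0)=0$ and $\alpha_i(t+1)=\alpha_i(t)+\frac\eta n(y_i-\hat f_t(x_i))$.

## V. Main Results

**Theorem V.1.** Let $f^*\in\mathcal H_K(\mu_0)$, $\delta\in(0,1)$ and $T\asymp n^{(d+1)/(2d+1)}$. Suppose that one of the following holds:

- **(A)** $m\ge T^3\log^{10}n$;
- **(B)** $P$ has a bounded density and $m\ge n^{(d+3)/(2d+1)}\log^{10}n$.

Then for $n\ge n_0$, the following statements hold with probability at least $1-\delta$.

1. We have $\|f_T-f^*\|_P^2+\|f_T^{\rm lin}-f^*\|_P^2\le Cn^{-(d+1)/(2d+1)}$, and
$$
\|\nabla f_T-\nabla f^*\|_\Omega^2\le C\big(n^{-\frac{d-1}{2d+1}}+m^{-1/2}\big).
$$
2. If $f^*\notin\mathcal R$, then $\|\nabla f_T-\nabla f^*\|_\Omega^2\ge c_*m^{-1/2}$.
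3. If $f^*$ is not Lipschitz on $\Omega$, then $\|\nabla f_T^{\rm lin}-\nabla f^*\|_\Omega^2\ge c_*$.

In part 1, $C$ and $n_0$ are uniform over $\mathcal H_K(\mu_0)$. In parts 2 and 3, $c_*>0$ and $n_0$ may depend on $f^*$.

Under (A), nothing is assumed about $P$ beyond the lower bound on $\Omega$.

**Corollary V.2.** Let $d\ge6$, and let $P$ and the widths $m_n$ satisfy (B). Then $\|\nabla f_T-\nabla f^*\|_\Omega^2=O_P(n^{-(d-1)/(2d+1)})$ for every $f^*\in\mathcal H_K(\mu_0)$ if and only if
$$
m_n\gtrsim n^{\frac{2d-2}{2d+1}} .
$$

The next result holds for every data set. Fix distinct covariates, labels and a step $t$, and write $\alpha_i=\alpha_i(t)$. For $x\notin\{x_1,\dots,x_n\}$, let $\omega^\perp$ be the projection of $\omega\sim\mathcal N(0,\kappa^2I)$ onto $\tilde x^\perp$. Define
$$
v_t(w)=\sum_i\alpha_i\mathbb 1\{w\cdot\tilde x_i\ge0\}\tilde x_i,\qquad \Lambda=v_t(\omega^\perp)\cdot\tilde x,\qquad p_x=\frac1{\sqrt{2\pi}\,\kappa|\tilde x|},
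$$
$$
b(x)=p_x\,\mathbb E[\Lambda\,\bar\omega^\perp],\qquad \Gamma(x)=p_x\,\mathbb E\big[|\Lambda|\,\bar\omega^\perp(\bar\omega^\perp)^\top\big].
$$

**Theorem V.3.** As $m\to\infty$,
$$
m^{1/4}\big(\nabla f_t(x)-\nabla\hat f_t(x)\big)\xrightarrow{d}\mathcal N(0,\Gamma(x)),\qquad
\nabla f_t^{\rm lin}(x)\xrightarrow{P}\nabla\hat f_t(x)-b(x).
$$
The convergence holds jointly at finitely many distinct points, with independent Gaussian limits. If $\hat f_t\ne0$, then for Lebesgue-almost every $x$, $b(x)\neq0$ and $\Gamma(x)$ is positive definite.

The covariance $\Gamma$ is proportional to $\kappa$. Thus a larger initialization, which makes training lazier, makes the gradient noisier.

## VI. Roadmap of Proofs

### A. Uniform Counting Bounds at Initialization

Put $\ell_0=m^{-1/3}$, $\ell_1=m^{-1/(d+2)}$ and $\ell_2=m^{-1/(d+3)}$. For $\theta\in\mathbb S^d$, let
$$
V(\theta,s)=\{w:\operatorname{dist}(w,\mathbb R\theta)\le s(1+|w|)\}.
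$$

**Lemma VI.1.** With probability $1-o(1)$ as $m\to\infty$, the following hold.

- **(G1)** $\max_r|w_r^0|\le\log m$ and $\sum_r|w_r^0|^2\le Cm$.
- **(G2)** Every $V(\theta,s)$ contains at most $C(ms^d+\log m)$ initial weights.
- **(G3)** Every $V(\theta,3\ell_0)$ contains at most $C$ initial weights. For all but $m^{3/4}$ pairs $j$, the set $V(\omega_j/|\omega_j|,3\ell_0)$ contains no $\omega_{j'}$ with $j'\ne j$.
- **(G4)** Every ball of radius $\ell_2$ contains at most $Cm\ell_2^{d+1}$ initial weights.

The proof is in Appendix B.

### B. Basic Definitions

Let $\mathcal W(B)=\{W:|W-W^0|\le B\}$ and $\rho_r=|w_r-w_r^0|$. For $W\in\mathcal W(B)$,
$$
\#\{r:\rho_r>\rho\}\le B^2/\rho^2. \tag{4}
$$
For $w_r\ne0$, put $\theta_r=w_r/|w_r|$. For unit vectors, let $H_\theta=\{x:\theta\cdot\tilde x=0\}$ and $D(\theta,\theta')=\min_\pm|\theta\pm\theta'|$.

For a function $U$ on $\mathbb S^d$, let $U_k$ be its spherical harmonic component of degree $k$, and put $\iota U(x)=|\tilde x|\,U(\tilde x/|\tilde x|)$. The map $\iota$ is bounded from $H^q(\mathbb S^d)$ to $H^q(\Omega)$ for every integer $q\ge0$.

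### C. Detailed Roadmap and Key Results

The first two results describe all networks in $\mathcal W(B)$, however they were obtained. The third places GD in this set.

**Theorem VI.2.** Fix $B$. If $m$ is large and (G1)–(G3) hold, then for all $W\in\mathcal W(B)$, $f^*\in\mathcal H_K(\mu_0)$ and $h\in(0,1]$,
$$
\|\nabla f_W-\nabla f^*\|_\Omega^2\le C\big(h^{-2}\|f_W-f^*\|_\Omega^2+h^{d-1}+m^{-1/2}+\ell_1^{d-1}\log^3m\big).
$$
For $d\ge5$, the last term is $o(m^{-1/2})$.

**Theorem VI.3.** Fix $B$ and $f^*\in\mathcal H_K$ with $f^*\notin\mathcal R$. There is $c_*>0$ such that, with probability $1-o(1)$ as $m\to\infty$,
$$
\inf_{W\in\mathcal W(B)}\|\nabla f_W-\nabla f^*\|_\Omega^2\ge c_*m^{-1/2}.
$$

*Remark.* The condition $f^*\notin\mathcal R$ is necessary. Suppose that $f^*\in\mathcal R$ has coefficient $a=a_+-a_-$. Put $\theta_j^0=\omega_j/|\omega_j|$ and $w_j^\pm=\omega_j+2m^{-1/2}a_\pm(\theta_j^0)\theta_j^0$. Then $\mathbb E|W-W^0|^2=2\|a\|_{L^2}^2$, and $f_W=\frac2m\sum_ja(\theta_j^0)\sigma(\theta_j^0\cdot\tilde x)$ has expected gradient loss $O(1/m)$.

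**Theorem VI.4.** Under the hypotheses of Theorem V.1, there is a constant $B$ such that, for large $n$ and with probability at least $1-\delta$,
$$
W(T)\in\mathcal W(B),\qquad \|f_T-f^*\|_P^2+\|f_T^{\rm lin}-f^*\|_P^2\le C/T .
$$

**Proof strategy.** By Theorem V.3, the gradient cannot be compared with that of the linearization. We instead regard the weights as a signed measure on $\mathbb S^d$ and control the high frequencies of the network by local averages of this measure. For the lower bound, we show that many pairs must open by an angle of order $m^{-1/2}$ while remaining far from every other neuron. We then detect their kinks with almost orthogonal test functions.

The last step follows the orthogonal function method of Roth [18], and Alexander [19] proves related bounds for signed point sets and half-spaces. Counting sign changes through (4) is a standard device [17]. The recursion in the proof of Theorem VI.4 is of the kind used for smooth activations in [7].

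### D. Proofs for the Main Results

**Proof of Theorem V.1.** Intersect the event of Theorem VI.4, taken with $\delta/2$, with that of Lemma VI.1. For part 2, also intersect with the event of Theorem VI.3.

Take $h=n^{-1/(2d+1)}$. The lower bound on $P$ gives $\|f_T-f^*\|_\Omega^2\le Ch^{d+1}$. Both (A) and (B) imply $m\ge h^{-(d+3)}$, so $\ell_1^{d-1}\log^3m\le Ch^{d-1}$. Theorem VI.2 now gives part 1, and Theorem VI.3 gives part 2.

For part 3, (1) and the Cauchy–Schwarz inequality give $|\nabla f_T^{\rm lin}|\le B$ everywhere. The loss is therefore at least $\|(|\nabla f^*|-B)_+\|_\Omega^2$. This is positive because $f^*\in H^1(\Omega)$ is continuous and not Lipschitz. ∎

**Proof of Corollary V.2.** Sufficiency is part 1. For necessity, apply part 2 with $\delta=1/2$ to a fixed $f^*\in\mathcal H_K(\mu_0)$ outside $\mathcal R$. Such a target exists by Section II-B. ∎

**Proof of Theorem V.3.** In this proof, constants may depend on the data, $t$ and $x$.

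*Step 1: the trained weights.* We have $|f_W(x_i)|\le u_0|W-W^0|$. By induction in (3), the residuals up to step $t$ are bounded uniformly in $m$. Hence every neuron moves by at most $R=Cm^{-1/2}$, where we take $C\ge\sup|v_t|$.

Call pair $j$ *near* a point $z$ if $|\omega_j\cdot\tilde z|\le R|\tilde z|$. Other pairs never change their activation at $z$. There are $O_P(\sqrt m)$ pairs near a given point. There are $O_P(1)$ pairs near two given distinct points, because $\tilde z$ and $\tilde z'$ are then linearly independent.

Put $\alpha_i^m(t')=\frac\eta n\sum_{k<t'}(y_i-f_k(x_i))$. A pair that is near no training point satisfies
$$
w_j^\pm(t')=\omega_j\pm m^{-1/2}\sum_i\alpha_i^m(t')\mathbb 1\{\omega_j\cdot\tilde x_i\ge0\}\tilde x_i .
$$
Each of the other pairs contributes $O(1/m)$ to the output. The empirical NTK differs from $K$ by $O_P(m^{-1/2})$ on the sample, so $f_{t'}(x_k)=\sum_i\alpha_i^m(t')K(x_k,x_i)+O_P(m^{-1/2})$. Induction on $t'$ gives $\alpha^m(t)-\alpha(t)=O_P(m^{-1/2})$. Uniformly over the pairs near no training point, therefore,
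$$
w_j^\pm(t)=\omega_j\pm m^{-1/2}v_t(\omega_j)+O_P(1/m). \tag{5}
$$

*Step 2: the linearization.* By (1) and (5), $\nabla f_t^{\rm lin}(x)=\sum_i\alpha_ix_iK_0(x,x_i)+O_P(m^{-1/2})$. Let $e_i$ be the unit vector along the projection of $\tilde x_i$ onto $\tilde x^\perp$. Direct calculation gives
$$
\nabla_xK_0(x,x_i)=\frac{\bar e_i}{2\pi|\tilde x|}=p_x\,\mathbb E\big[\bar\omega^\perp\mathbb 1\{\omega^\perp\cdot\tilde x_i\ge0\}\big].
$$
Thus $b(x)=\sum_i\alpha_i(\tilde x\cdot\tilde x_i)\nabla_xK_0(x,x_i)$. The product rule now yields
$$
\nabla f_t^{\rm lin}(x)=\nabla\hat f_t(x)-b(x)+O_P(m^{-1/2}). \tag{6}
$$

*Step 3: the neurons that change activation.* Since the initial pairs cancel,
$$
\nabla f_t(x)-\nabla f_t^{\rm lin}(x)=m^{-1/2}\sum_ra_r\bar w_r\big(\mathbb 1\{w_r\cdot\tilde x\ge0\}-\mathbb 1\{w_r^0\cdot\tilde x\ge0\}\big).
$$
Only pairs near $x$ contribute. Replacing $\bar w_j^\pm$ by $\bar\omega_j^\perp$ in this expression costs $O_P(m^{-1/2})$. With $\Lambda_j=v_t(\omega_j^\perp)\cdot\tilde x$, define
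$$
Y_j=\bar\omega_j^\perp\operatorname{sign}(\Lambda_j)\,\mathbb 1\{|\omega_j\cdot\tilde x|\le m^{-1/2}|\Lambda_j|\}.
$$
By (5), with probability $1-o(1)$ the term of pair $j$ equals $Y_j$, with two kinds of exceptions. The first is a pair near both $x$ and a training point. The second is a pair with $|\omega_j\cdot\tilde x|$ within $m^{-1}\log m$ of $m^{-1/2}|\Lambda_j|$. There are $O_P(\log m)$ exceptions, so (G1) gives
$$
\nabla f_t(x)-\nabla f_t^{\rm lin}(x)=m^{-1/2}\sum_{j=1}^{m/2}Y_j+O_P(m^{-1/2}\log^2m). \tag{7}
$$

The variable $\omega_j\cdot\tilde x$ is independent of $\omega_j^\perp$, and its density is $p_x(1+O(1/m))$ on the relevant interval. Hence
$$
\mathbb EY_j=\frac{2b(x)}{\sqrt m}+O(m^{-3/2}),\qquad \mathbb EY_jY_j^\top=\frac{2\Gamma(x)}{\sqrt m}+O(m^{-3/2}),\qquad \mathbb E|Y_j|^3=O(m^{-1/2}).
$$
At two distinct points, $\mathbb E|Y_j(x)||Y_j(x')|=O(1/m)$. Lyapunov's theorem, with (6) and (7), proves the stated limits.

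*Step 4: nondegeneracy.* The function $b$ is real analytic on the connected set $\mathbb R^d\setminus\{x_1,\dots,x_n\}$. If $\alpha_i\ne0$, it has no limit at $x_i$, because $\bar e_i$ has opposite nonzero limits from opposite directions. So $b\ne0$ almost everywhere.

Where $b(x)\ne0$, the variable $\Lambda$ is nonzero on an open cone of $\tilde x^\perp$. The map $w\mapsto\bar w$ is an isomorphism from $\tilde x^\perp$ to $\mathbb R^d$, so $\Gamma(x)$ is positive definite. ∎

### E. Proofs for Results in Section VI-C

**Proof of Theorem VI.2.** We may assume $h\ge\ell_1$, since the bound at $h=\ell_1$ implies it for smaller $h$.

*Step 1: local averages of the weights.* Let $\nu=m^{-1/2}\sum_ra_r|w_r|\delta_{\theta_r}$, where $\delta_\theta$ is a point mass. Put $F(z)=\int\sigma(\theta\cdot z)\,d\nu(\theta)$, so that $f_W=\iota F$. For $s\in(0,1]$, define
$$
\varphi_{\theta,s}(w)=\big(|w|-s^{-1}\big|w-|w|\theta\big|\big)_+ .
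$$
This function is positively homogeneous, $3/s$-Lipschitz and at most $|w|$. It vanishes unless $w/|w|$ is within $s$ of $\theta$. For $I\subseteq[m]$, put
$$
E_I(s)=\frac1{ms^d}\int_{\mathbb S^d}\Big(\sum_{r\in I}a_r\big[\varphi_{\theta,s}(w_r)-\varphi_{\theta,s}(w_r^0)\big]\Big)^2d\theta,\qquad E=E_{[m]}.
$$
The initial pairs cancel, so $E(s)=s^{-d}\int(\int\varphi_{\theta,s}\,d\nu)^2\,d\theta$.

On the sphere, $\varphi_{\theta,s}$ is nonnegative and zonal, with integral at least $cs^d$. The normalized Gegenbauer polynomial $p_k$ satisfies $p_k(\theta\cdot z)\ge1-k^2|z-\theta|^2/2$ by Markov's inequality $|p_k'|\le k^2$. The Funk–Hecke multipliers of $\varphi_{\theta,s}$ are therefore at least $cs^d$ for $k\le1/s$. Consequently,
$$
\sum_{k\le1/s}\|\nu_k\|_{L^2}^2\le Cs^{-d}E(s).
$$

Split $F=F^\le+F^>$ at degree $1/h$, and put $q=d+1$. By Fact A.1, $\|F_k\|^2\le C(1+k)^{-(d+3)}\|\nu_k\|^2$. Using $k^{-(d+1)}=(d+1)\int_0^{1/k}s^d\,ds$ for the high degrees, we obtain
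$$
\|F^\le\|_{H^q}^2\le Ch^{3-2q}E(h),\qquad \|F^>\|_{H^1}^2\le C\int_0^hE(s)\,ds. \tag{8}
$$

*Step 2: scales above $\ell_1$.* Let $N_I(s)$ be the maximum over $\theta$ of the number of nonzero terms in the sum defining $E_I(s)$. Put $R_r=|w_r^0|+\rho_r$. Term $r$ has size at most $\min\{3\rho_r/s,R_r\}$, and it vanishes for $\theta$ outside two caps of measure $Cs^d$. By the Cauchy–Schwarz inequality,
$$
E_I(s)\le\frac{CN_I(s)}m\sum_{r\in I}\min\Big\{\frac{\rho_r^2}{s^2},R_r^2\Big\},
\qquad\text{and}\qquad
\int_0^\infty\min\Big\{\frac{\rho_r^2}{s^2},R_r^2\Big\}ds=2\rho_rR_r. \tag{9}
$$

If term $r$ is nonzero, then $w_r^0\in V(\theta,s+2\rho_r)$. We count the neurons with $\rho_r\le\ell_1$ by (G2), and the others by (4). Since $m\ell_1^d=\ell_1^{-2}\ge\log m$, this gives $N_{[m]}(s)\le Cms^d$ for $s\ge\ell_1$. Hence
$$
E(s)\le Cs^{d-2}\qquad(\ell_1\le s\le1). \tag{10}
$$

*Step 3: scales below $\ell_1$.* Let $J(I)=\int_0^{\ell_1}E_I(s)\,ds$. By Minkowski's inequality, $\sqrt J$ is subadditive over disjoint sets. Partition the neurons into $I_0=\{r:\rho_r\le\ell_0\}$ and $O(\log m)$ groups $I_\rho=\{r:\rho/2<\rho_r\le\rho\}$, where $\rho=2\ell_0,4\ell_0,\dots$.

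For $I_0$, (G3) gives $N_{I_0}(s)\le C$ when $s\le\ell_0$. When $s>\ell_0$, (G2) gives $N_{I_0}(s)\le C(ms^d+\log m)$. Also, $\sum_r\rho_rR_r\le C\sqrt m$ by (G1). So (9) yields
$$
J(I_0)\le C\big(m^{-1/2}+\ell_1^{d-1}+m^{-2/3}\log m\big).
$$

For $I_\rho$, (G2) and (4) give
$$
N_{I_\rho}(s)\le C\big(ms^d+\min\{m\rho^d,\rho^{-2}\}+\log m\big)\le C\big(ms^d+m\rho\,\ell_1^{d-1}+\log m\big).
$$
Moreover, $\sum_{r\in I_\rho}\rho_rR_r\le C\rho^{-1}\log m$. So $J(I_\rho)\le C(\ell_1^{d-1}\log m+m^{-2/3}\log^2m)$. Summing the square roots gives
$$
J([m])\le C\zeta_m,\qquad \zeta_m=m^{-1/2}+\ell_1^{d-1}\log^3m. \tag{11}
$$

*Step 4: interpolation.* By Fact A.1, $f^*=\iota F^*$ with $\|F^*\|_{H^{(d+1)/2}}\le C$. For $U=F-F^*$, the bounds (8), (10) and (11) give
$$
\|U^\le\|_{H^q}^2\le Ch^{d+1-2q},\qquad h^{-2}\|U^>\|_{L^2}^2\le C\|U^>\|_{H^1}^2\le C(h^{d-1}+\zeta_m).
$$
Apply Fact A.2 to $\iota U^\le=f_W-f^*-\iota U^>$. This gives
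$$
\|\nabla\iota U^\le\|_\Omega^2\le C\big(h^{-2}\|f_W-f^*\|_\Omega^2+h^{d-1}+\zeta_m\big).
$$
Adding the bound on $\|\nabla\iota U^>\|_\Omega^2$ completes the proof. ∎

**Proof of Theorem VI.3.** Constants may depend on $f^*$. Every random event used below depends only on the initialization, so the argument is uniform over $W\in\mathcal W(B)$.

*Step 1: a separating function.* Consider the elements of $\mathcal R$ with $\|a\|_{L^2}\le8B$, plus arbitrary affine functions. They form a closed convex subset of $L^2(\Omega)$ that does not contain $f^*$. By the Hahn–Banach theorem and density, there is $\psi\in C_c^\infty(\Omega)$, orthogonal to the affine functions, such that
$$
\int\psi f^*=1,\qquad B\|\Psi\|_{L^2(\mathbb S^d)}\le\frac18,\qquad\text{where }\ \Psi(w)=\int\psi(x)\sigma(w\cdot\tilde x)\,dx .
$$
The function $\Psi$ is Lipschitz and positively homogeneous. Let $\Omega_1\subset\Omega$ be a closed ball containing the support of $\psi$. Then $\Psi(\theta)=0$ unless $H_\theta$ meets $\Omega_1$.

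If $\int\psi f_W<1/2$, the Poincaré inequality gives $\|\nabla f_W-\nabla f^*\|_\Omega\ge c$, and we are done. So assume that
$$
m^{-1/2}\sum_j\big[\Psi(w_j^+)-\Psi(w_j^-)\big]\ge\frac12. \tag{12}
$$

*Step 2: many isolated pairs are open.* Let $\theta_j^0$ and $\theta_j^\pm$ be the directions of $\omega_j$ and $w_j^\pm$. Call pair $j$ *crowded* if some nonzero neuron $r$ outside the pair has $D(\theta_r,\theta_j^0)<\ell_0$.

If this neuron has $\rho_r\le\ell_0$, then $w_r^0\in V(\theta_j^0,3\ell_0)$. By (G3), this happens for at most $m^{3/4}$ pairs. There are at most $B^2m^{2/3}$ neurons with $\rho_r>\ell_0$. Each crowds at most $C$ pairs, since those pairs have $\omega_j\in V(\theta_r,\ell_0)$. Hence only $o(m)$ pairs are crowded.

Put $\Delta_j=|w_j^+-\omega_j|+|w_j^--\omega_j|$, so that $\sum_j\Delta_j^2\le2B^2$. Discard the crowded pairs, the pairs with $\Delta_j>Am^{-1/2}$, and the pairs with $|\omega_j|\notin[1/A,A]$. By the Cauchy–Schwarz inequality, any $\epsilon m$ pairs contribute at most $C\sqrt\epsilon$ to (12). For a large constant $A$, the law of large numbers therefore shows that the discarded pairs contribute at most $1/8$.

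The remaining pairs have $|\theta_j^\pm-\theta_j^0|\le Cm^{-1/2}$. For them we write
$$
\Psi(w_j^+)-\Psi(w_j^-)=(|w_j^+|-|w_j^-|)\Psi(\theta_j^+)+|w_j^-|\big(\Psi(\theta_j^+)-\Psi(\theta_j^-)\big).
$$
By the Cauchy–Schwarz inequality and the law of large numbers for $\Psi(\theta_j^0)^2$, the first terms contribute at most $B\|\Psi\|_{L^2}+o(1)\le1/4$ to (12). The second terms thus contribute at least $1/8$, while each of them is $O(m^{-1/2})$. So at least $cm$ remaining pairs have $|\Psi(\theta_j^+)-\Psi(\theta_j^-)|\ge cm^{-1/2}$.

From each such pair, select one neuron at which $\Psi\ne0$. We obtain a set $I$ with $|I|\ge cm$ such that every $r\in I$ has these properties:

- $H_{\theta_r}$ meets $\Omega_1$, which implies $|\bar\theta_r|\ge1/u_0$.
- Both $w_r$ and its partner have norm in $[1/(2A),2A]$.
- The $D$-distance from $\theta_r$ is at least $c_1m^{-1/2}$ for its partner, and at least $\ell_0/2$ for every other nonzero neuron.

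*Step 3: detecting the kinks.* Fix $\chi\in C_c^\infty(\Omega)$ with $\chi\ge0$ and $\chi=1$ on a neighborhood of $\Omega_1$. Fix $g\in C_c^\infty(-1,1)$ with $g(0)=1$ and $\int u^kg(u)\,du=0$ for $0\le k<12$. Let $\tau=c_2m^{-1/2}$, where $c_2$ is a small constant, and define
$$
G_r(x)=\chi(x)\,g(\theta_r\cdot\tilde x/\tau),\qquad G=\sum_{r\in I}a_rG_r .
$$
The distributional Laplacian of $\sigma(w_r\cdot\tilde x)$ is $|\bar w_r|$ times surface measure on $H_{\theta_r}$. Therefore
$$
-\int\nabla f_W\cdot\nabla G=m^{-1/2}\sum_{r\in I}\sum_{r'}a_ra_{r'}|\bar w_{r'}|\int_{H_{\theta_{r'}}}G_r ,
$$
where $r'$ runs over the neurons whose hyperplane meets $\Omega$.

For each $r\in I$, the term $r'=r$ is at least a constant $c_3>0$ that does not depend on $c_2$. By Lemma B.1, the term of the partner is at most $C(c_2/c_1)^{12}$ in absolute value. We choose $c_2$ so that this is at most $c_3/2$. Each other term is at most $C|w_{r'}|(\tau/\ell_0)^{12}\le C|w_{r'}|m^{-2}$, and these terms sum to $O(1/m)$. Hence
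$$
-\int\nabla f_W\cdot\nabla G\ge c\sqrt m. \tag{13}
$$

Next, $\|G_r\|_\Omega^2\le C\tau$ and $\|\nabla G_r\|_\Omega^2\le C/\tau$. For distinct $r,r'\in I$, we slice the inner products by the hyperplanes $\{\theta_{r'}\cdot\tilde x=u\}$ with $|u|\le\tau$. Their unit parameter vectors lie within $2\tau$ of $\theta_{r'}$. Lemma B.1, applied to $g$ and $g'$, then gives
$$
\Big|\int G_rG_{r'}\Big|\le C\tau m^{-2},\qquad\Big|\int\nabla G_r\cdot\nabla G_{r'}\Big|\le C\tau^{-1}m^{-2}.
$$
Thus $\|G\|_\Omega\le Cm^{1/4}$ and $\|\nabla G\|_\Omega\le Cm^{3/4}$.

By Fact A.1, $f^*\in H^2(\Omega)$. Integration by parts gives $|\int\nabla f^*\cdot\nabla G|\le Cm^{1/4}$. Together with (13), this yields
$$
\|\nabla f_W-\nabla f^*\|_\Omega\ge\frac{c\sqrt m-Cm^{1/4}}{Cm^{3/4}}\ge cm^{-1/4}.\qquad∎
$$

**Proof of Theorem VI.4.** Let $h=n^{-1/(2d+1)}$, so that $h^{-d}/n=h^{d+1}\asymp1/T$. Define
$$
\phi_W(x)=m^{-1/2}\big(a_r\mathbb 1\{w_r\cdot\tilde x\ge0\}\tilde x\big)_{r\in[m]},\qquad \Phi_WZ=\langle\phi_W(\cdot),Z\rangle,\qquad \Phi_W^*u=\frac1n\sum_iu_i\phi_W(x_i).
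$$
We drop the subscript when $W=W^0$. Put $\hat\Sigma=\Phi^*\Phi$, $\Sigma=\mathbb E_P[\phi\phi^\top]$ and $M=I-\eta\hat\Sigma$. Given the sample, $\operatorname{tr}\hat\Sigma$ is an average of $m/2$ bounded independent variables with mean at most $u_0^2/2$. So $0\preceq M\preceq I$ with probability $1-o(1)$, and we work on this event.

*Step 1: GD on the linear model.* Its iterates are $L_t=q_t(\hat\Sigma)\Phi^*y$, where $q_t(s)=\eta\sum_{k<t}(1-\eta s)^k$. On $[0,1/\eta]$,
$$
q_t(s)\le\eta t,\qquad sq_t(s)\le\min\{1,\eta ts\},\qquad s(1-\eta s)^k\le\frac1{\eta(k+1)}. \tag{14}
$$

Represent $f^*$ as in (2), and let $L^*=(m^{-1/2}a_rv(w_r^0/|w_r^0|))_r$. Then $\mathbb E|L^*|^2\le\mu_0^2$. The error $e=f^*-\Phi L^*$ satisfies $\mathbb E\,e(x)^2\le C/m\le C/T$ for each $x\in\mathcal X$.

Let $\hat N=\operatorname{tr}\min\{I,\eta T\hat\Sigma\}$, where the minimum acts on eigenvalues. Let $\Pi$ be the projection onto the span of the features of an $h$-net of $\mathcal X$. Since $\mathbb E|\phi(x)-\phi(x')|^2\le C|x-x'|$,
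$$
\mathbb E\hat N\le\mathbb E\big[\operatorname{rank}\Pi+\eta T\operatorname{tr}((I-\Pi)\hat\Sigma)\big]\le C(h^{-d}+Th)\le Ch^{-d}.
$$
The same bound holds with $\Sigma$ in place of $\hat\Sigma$.

The noise terms $|q_t(\hat\Sigma)\Phi^*\xi|^2$ and $\|\Phi q_t(\hat\Sigma)\Phi^*\xi\|_n^2$ are nondecreasing in $t$. At $t=T$, their conditional means are at most $\sigma_0^2\eta T\hat N/n$ and $\sigma_0^2\hat N/n$. Now write $y=\Phi L^*+e+\xi$, and apply (14) and Markov's inequality. With probability at least $1-\delta/3$, there is a constant $B$ for which $|L^*|\le B$, $\|e\|_n^2+\|e\|_P^2\le C/T$, and
$$
|L_t|\le B-1,\qquad\|\Phi L_t-f^*\|_n\le C(t+1)^{-1/2}\qquad(0\le t\le T). \tag{15}
$$

Finally, take $\lambda=A/(\eta T)$ with $A\ge1$, and put $\Sigma_\lambda=\Sigma+\lambda I$. Then
$$
\mathbb E\big|\Sigma_\lambda^{-1/2}(\hat\Sigma-\Sigma)\Sigma_\lambda^{-1/2}\big|^2\le\frac{u_0^2}{n\lambda}\,\mathbb E\operatorname{tr}(\Sigma\Sigma_\lambda^{-1})\le\frac CA .
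$$
For a large constant $A$, it follows that with probability at least $1-\delta/3$,
$$
\|\Phi Z\|_P^2\le2\|\Phi Z\|_n^2+C|Z|^2/T\qquad\text{for all }Z. \tag{16}
$$

*Step 2: changes of activation.* Neuron $r$ can change its activation only on the slab $S_r=\{x\in\mathcal X:|w_r^0\cdot\tilde x|\le u_0\rho_r\}$. Pointwise on $\mathcal X$,
$$
|(\Phi_W-\Phi)Z|\le\frac{u_0}{\sqrt m}\sum_r|Z_r|\mathbb 1_{S_r},\qquad|f_W-f_W^{\rm lin}|\le\frac{u_0}{\sqrt m}\sum_r\rho_r\mathbb 1_{S_r}. \tag{17}
$$
Lemma B.2 provides a number $\gamma$ such that, with probability $1-o(1)$,
$$
\Big\|m^{-1/2}\sum_rz_r\mathbb 1_{S_r}\Big\|_{L^2(Q)}\le\gamma|z|\qquad\text{for all }W\in\mathcal W(B),\ z\in\mathbb R^m,\ Q\in\{P,P_n\}. \tag{18}
$$
Under either (A) or (B), it satisfies $\gamma\sqrt T\log T\to0$.

Two half-spaces produce at most $(n+1)^{2(d+1)}$ patterns on the sample. A sub-Gaussian union bound over these patterns shows that, with probability $1-o(1)$, all $W\in\mathcal W(B)$ satisfy
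$$
|(\Phi_W-\Phi)^*\xi|^2\le\frac{C\log n}n\cdot\frac1m\sum_rP_n(S_r)\le\frac{C\gamma\log n}n=:\beta^2.
$$
The second inequality is (18) with $z_r=m^{-1/2}$. Since $\gamma\le T^{-1/2}\le Ch^{5/2}$, we have $\beta^2T^2\le C\gamma h^{-1}\log n\to0$.

*Step 3: coupling.* Put
$$
Z_t=W(t)-W^0-L_t,\qquad e_t=f_t-f_t^{\rm lin},\qquad g_t=(\Phi_{W(t)}-\Phi)^*(f_t-y).
$$
By (3), $Z_{t+1}=MZ_t-\eta\Phi^*e_t-\eta g_t$ and $Z_0=0$. We prove by induction that $|Z_t|\le1$ and $\|\Phi Z_t\|_n\le T^{-1/2}$ for $t\le T$.

Suppose this holds for all $k<t$. Then $W(k)\in\mathcal W(B)$, and (15), (17) and (18) give
$$
\|e_k\|_n\le C\gamma,\qquad\|f_k-f^*\|_n\le C(k+1)^{-1/2},\qquad|g_k|\le C\gamma(k+1)^{-1/2}+\beta .
$$
By (14), the operator norms satisfy $\|M^k\Phi^*\|\le C(k+1)^{-1/2}$ and $\|\Phi M^k\Phi^*\|\le C/(k+1)$. Unrolling the recursion yields
$$
|Z_t|\le C(\gamma\sqrt T+\beta T)=o(1),\qquad\|\Phi Z_t\|_n\le C(\gamma\log T+\beta\sqrt T)=o(T^{-1/2}).
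$$
This closes the induction for large $n$, and so $W(T)\in\mathcal W(B)$.

Applying (16) to $W(T)-W^0-L^*$ gives $\|f_T^{\rm lin}-f^*\|_P^2\le C/T$. By (17) and (18), $\|e_T\|_P\le C\gamma\le CT^{-1/2}$, which gives the same bound for $f_T$. ∎

## VII. Conclusion

Early-stopped GD on a wide ReLU network estimates the gradient of the regression function at the minimax rate, and it does so through the changes of activation that the linearization discards. Finite width costs $m^{-1/2}$ in squared gradient error. For $d\ge6$, this makes the derivative more demanding in width than the prediction.

Our constants depend on the dimension, and we make no claim about GD at widths below those in condition (B). For targets in $\mathcal R$, we have shown that GD incurs the $m^{-1/2}$ cost only in the limit of large width with the data fixed.

## Appendix A. Mathematical Tools

**Fact A.1** ([20, Appendix D]). On $\mathbb S^d$, convolution with $\sigma(\theta\cdot z)$ multiplies harmonics of degree $k$ by $O((1+k)^{-(d+3)/2})$. For $\mathbb 1\{\theta\cdot z\ge0\}$, the multipliers are $O((1+k)^{-(d+1)/2})$, and they have exactly this order for odd $k$.

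Applying this to each coordinate of $v$ in (2) shows that every $f^*\in\mathcal H_K(\mu_0)$ equals $\iota F^*$ for some $F^*$ with $\|F^*\|_{H^{(d+1)/2}}\le C\mu_0$.

**Fact A.2** ([21, Theorem 5.2]). For an integer $q\ge2$ and $h\in(0,1]$,
$$
\|\nabla u\|_\Omega\le C\big(h^{-1}\|u\|_\Omega+h^{q-1}\|u\|_{H^q(\Omega)}\big).
$$

**Fact A.3** ([22, Theorem 5.1]). For a class of sets of fixed VC dimension, with probability at least $1-1/n$, every set $S$ in the class satisfies $P_n(S)\le2P(S)+Cn^{-1}\log n$.

**The minimax rate.** A function in $H^{(d+1)/2}(\mathbb R^d)$ supported in $\Omega$ can be transferred to the upper hemisphere by $x\mapsto\tilde x/|\tilde x|$ and extended to an odd function. By Fact A.1, it has a representation (2) in which only the last coordinate of $v$ is nonzero. Its RKHS norm is thus at most $C$ times its Sobolev norm.

The usual construction now applies. With $h=n^{-1/(2d+1)}$, take about $h^{-d}$ disjoint smooth bumps of radius $h$ and height $ch^{(d+1)/2}$. Every signed sum lies in $\mathcal H_K(\mu_0)$, by interpolation between $L^2$ and $H^{d+1}$. For a bounded density and Gaussian noise, changing one sign gives Kullback–Leibler divergence $O(nh^{2d+1})=O(1)$. It changes the gradient by a squared norm of order $h^{2d-1}$. Assouad's lemma [23] gives the lower bound $ch^{d-1}$.

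## Appendix B. Detailed Proofs

**Proof of Lemma VI.1.** Property (G1) follows from Gaussian tails and the law of large numbers.

Write $w=u\theta+w'$ with $w'\perp\theta$. If $s\le1/2$ and $w\in V(\theta,s)$, then $|w'|\le2s(1+|u|)$. Hence $V(\theta,s)$ has Gaussian measure at most $Cs^d$ for every $s$. Also, $V(\theta,s)\subseteq V(\theta',s+|\theta-\theta'|)$. It therefore suffices to treat $\theta$ in a $1/m$-net and dyadic $s\in[1/m,1]$, which is a family of polynomial size. Chernoff's inequality and a union bound give (G2).

The expected count in $V(\theta,4\ell_0)$ is at most $Cm^{1-d/3}\le Cm^{-1/3}$. This set contains $k$ of the $\omega_j$ with probability at most $(Cm^{-1/3})^k$. A large constant $k$ and a union bound over the net give the first part of (G3). The expected number of exceptional pairs in the second part is at most $Cm^{2/3}$, so Markov's inequality applies.

For (G4), cover the ball of radius $\log m$ by polynomially many grid cubes of side $\ell_2$. The expected count in each cube is at most $Cm\ell_2^{d+1}=C\ell_2^{-2}$, and $\ell_2^{-2}\gg\log m$. Chernoff's inequality applies again. ∎

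**Lemma B.1.** Let $\chi\in C_c^\infty(\Omega)$. Let $g$ be bounded, supported in $[-1,1]$, and orthogonal to the polynomials of degree less than $12$. If $H_{\theta'}$ meets $\Omega$, then for every $\tau>0$,
$$
\Big|\int_{H_{\theta'}}\chi(x)\,g(\theta\cdot\tilde x/\tau)\Big|\le C\Big(\frac\tau{D(\theta,\theta')}\Big)^{12}.
$$

*Proof.* Write $D=D(\theta,\theta')$. The integral is bounded by a constant, so we may assume $D\ge4\tau$. We may also assume that some $x_0\in H_{\theta'}\cap\Omega$ has $|\theta\cdot\tilde x_0|\le\tau$, since otherwise the integral vanishes.

Let $L$ be the slope of the affine function $\theta\cdot\tilde x$ on $H_{\theta'}$. Every unit vector orthogonal to $\theta'$ has the form $u\tilde x_0+(e,0)$, where $|u|\le1$, $|e|\le1+u_0$, and $e$ is parallel to $H_{\theta'}$. The projection of $\theta$ onto $\theta'^\perp$ has length at least $D/\sqrt2$. Thus $D/\sqrt2\le\tau+(1+u_0)L$, which gives $L\ge cD$.

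On each line of steepest ascent in $H_{\theta'}$, the factor involving $g$ is supported on an interval of length $2\tau/L$. It annihilates the Taylor polynomial of $\chi$ of degree $11$. The line integral is therefore at most $C(\tau/L)^{13}\le C(\tau/D)^{12}$. Integrating over the bounded family of lines that meet $\Omega$ proves the claim. ∎

**Lemma B.2.** Fix $B$. With probability $1-o(1)$ as $m,n\to\infty$, (18) holds with $\gamma^2=Cm^{-1/3}\log m$. If $P$ has a bounded density, it holds with
$$
\gamma^2=C\big(m^{-\frac{d+1}{d+3}}\log m+n^{-1}\log n\big).
$$

*Proof.* We may assume $z_r\ge0$ and $|z|=1$. By the Cauchy–Schwarz inequality and (4), the squared norm in (18) is at most
$$
\frac1m\sum_rQ(S_r)\le\frac{B^2}{m\ell_0^2}+\frac1m\sum_rQ\big(|w_r^0\cdot\tilde x|\le u_0\ell_0\big).
$$
The last term does not depend on $W$ and has expectation at most $C\ell_0$. Markov's inequality proves the first claim.

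Now suppose that $P$ has a bounded density, and assume (G1) and (G4). The image of $P$ on $\mathbb S^d$ also has a bounded density. The uniform measure on $\mathbb S^d$ has bounded one- and two-dimensional marginal densities. Writing $|w\wedge w'|$ for the area spanned by $w$ and $w'$, we obtain
$$
P(S_r)\le\frac{C\rho_r}{|w_r^0|},\qquad P(S_r\cap S_{r'})\le\frac{C\rho_r\rho_{r'}}{|w_r^0\wedge w_{r'}^0|}.
$$

By (4) and (G4), at most $C\ell_2^{-2}$ neurons have $\rho_r>\ell_2$ or $|w_r^0|<\ell_2$. Their part of the sum in (18) has squared norm at most $C/(m\ell_2^2)=C\ell_2^{d+1}$. For the other neurons, we bound $m^{-1}\sum_{r,r'}z_rz_{r'}P(S_r\cap S_{r'})$ in two parts.

The terms with $|w_r^0\wedge w_{r'}^0|\ge\ell_2^2$ contribute at most $C(m\ell_2^2)^{-1}(\sum_rz_r\rho_r)^2\le C\ell_2^{d+1}$.

In each remaining term, $w_{r'}^0$ lies within $\ell_2$ of the line $\mathbb Rw_r^0$. Fix $r$ and an integer $1\le k\le\ell_2^{-1}\log m$. By (G4), at most $Cm\ell_2^{d+1}$ such weights have norm in $[k\ell_2,(k+1)\ell_2)$, and each has $P(S_{r'})\le C/k$. The symmetric matrix of the remaining probabilities thus has row sums at most $Cm\ell_2^{d+1}\log m$. By the Schur test, these terms contribute at most $C\ell_2^{d+1}\log m$.

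This proves the claim for $Q=P$. For $Q=P_n$, apply Fact A.3 to intersections of two slabs. The additive term contributes at most $Cn^{-1}\log n\cdot m^{-1}(\sum_rz_r)^2\le Cn^{-1}\log n$. ∎
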